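\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\def\rf{\par\noindent\hangindent\parindent}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bP}{\bs{P}}
\newcommand{\by}{\bs{y}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bg}{\bs{g}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\SEL}{\mathrm{SEL}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\medskip\noindent\ignorespaces}

\begin{document}

\noindent{\Large\bf Limits on the shortening of confidence intervals by model averaging with target-free weights in regression with many candidate variables}

\bigskip

\noindent\textit{Key words and phrases:} Confidence distribution; expected length; MATA confidence interval; minimum coverage probability; model weights.

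\bigskip

\noindent\textit{MSC 2020:} Primary 62F25; secondary 62J05

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textit{Abstract:} Kabaila (2017) bounded the minimum coverage probability of the model averaged tail area (MATA) confidence interval in order to rule out poor model weights. We treat at once all data-based weights that are target-free: they do not depend on which linear combination of the regression parameters is of interest, and they are invariant to shifts in the coefficients common to all models. The setting is normal linear regression with any full-rank design, $k$ optional variables and $m$ residual degrees of freedom, where $k,m\to\infty$. Let $\Lambda=k^{1/2}/\min(k,m)^{1/4}$. Suppose that, for every nominal coverage, the MATA interval asymptotically attains this minimum coverage and has maximum expected length $o(\Lambda)$ times that of the usual full-model interval. We prove that, at any given parameter value and for all but a vanishing proportion of the linear combinations, its expected length is then asymptotically no smaller than that of the usual interval. The same holds for the equal-tailed intervals of any target-free posterior, bootstrap or confidence distribution. The order $\Lambda$ is exact. For bounded $k/m$ and non-vanishing correlation with the optional coefficient estimators, we also give asymptotic upper bounds on the minimum coverage probability of the MATA interval at a single nominal coverage.

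\head{1. INTRODUCTION}
A statistician who does not know which explanatory variables belong in a regression model may fit every candidate model and average the results. The hope is for a confidence interval with three properties. It should keep its nominal coverage. It should be shorter than the usual interval, based on the full model, when a smaller model is true. And it should never be very much longer than the usual interval.

The interval of Buckland {\it et al.}\ (1997) fails to have the first property (Hjort \& Claeskens, 2003; Kabaila, Welsh \& Wijethunga, 2019). The corrected interval of Hjort \& Claeskens (2003) fails to have the second, since it is asymptotically the usual interval (Kabaila \& Leeb, 2006). Attention has therefore turned to the model averaged tail area (MATA) interval of Turek \& Fletcher (2012), and to the choice of its weights.

For two nested models, Kabaila, Welsh \& Abeysekera (2016) derive the exact coverage probability and expected length of the MATA interval. Kabaila, Welsh \& Mainzer (2016) assess it against the three properties above. They show that it cannot outperform the interval of Kabaila \& Giri (2009). That interval does have all three properties, so the existence of good weights is not excluded. Kabaila (2017) considers averaging over all subsets of a set of variables. He bounds the minimum coverage probability by that of a two-model problem, and uses the bound to argue against weights based on BIC. His stated purpose is to narrow the choice of weights.

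We ask whether any weights remain when the number of candidate variables is large. Consider the linear regression model
\[
\by=\bX\bbeta+\bs{\varepsilon},\qquad \bs{\varepsilon}\sim N(\bs0,\sigma^2\bs I),
\]
where $\bX$ is a known $n\times p$ matrix of rank $p$ and $m=n-p\ge1$. The first $q\ge0$ variables are in every model and the other $k=p-q$ are optional. The parameter of interest, or {\sl target}, is $\theta=\bs a^\top\bbeta$. We consider {\sl target-free} weights, defined in Section 2. These include the whole class of Kabaila (2017) and the weights based on AIC, BIC, Mallows' criterion (Hansen, 2007) or cross-validation. They exclude weights based on the focused information criterion (Claeskens \& Hjort, 2003).

Let $k,m\to\infty$ and define
\[
\Lambda=\frac{k^{1/2}}{\min(k,m)^{1/4}}\ \ge\ k^{1/4}.
\]
Suppose that, for every nominal coverage, the MATA interval asymptotically has at least this minimum coverage, and that its expected length is uniformly $o(\Lambda)$ times that of the usual interval. Our main result, Theorem 1, states that model averaging then gives no asymptotic saving in expected length, at any given parameter value, for all but a vanishing proportion of targets. This holds for every design and all target-free weights. It holds, more generally, for the equal-tailed intervals of any target-free distribution for $\bbeta$.

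Theorem 2 concerns the MATA interval at a single nominal coverage. It assumes that $k/m$ is bounded and that the multiple correlation between the least squares estimators of $\theta$ and of the optional coefficients stays away from 0. It gives two asymptotic upper bounds on the minimum coverage probability, valid for most targets. The first depends only on the weight given to models that omit many more than $k^{11/12}$ variables. The second implies that a valid 95\% interval, with expected length uniformly $o(k^{1/4})$ times the usual one, saves at most 3.1\% even when every optional coefficient is zero.

Theorems 3 and 4 show that the order $\Lambda$ and the exponent $11/12$ cannot be improved. In particular, once a worst-case length ratio of order $\Lambda$ is allowed, explicit target-free weights give asymptotically nominal coverage and a saving of up to 15\%.

Some earlier results are related to ours. Leeb \& Kabaila (2017) prove that the usual interval is admissible, which leaves room for a saving at some parameter values at a modest cost elsewhere. P\"otscher (2009) shows that valid intervals based on sparse estimators are large. Theorem 1 needs no sparsity or selection consistency. Ritov {\it et al.}\ (2014) show that Bayes procedures in infinite-dimensional models can be badly biased for some linear functionals. The quantity $k^{1/4}$ is the classical detection boundary for a normal mean vector (Ingster \& Suslina, 2003), which Li (1989) and Baraud (2004) use to bound the radius of confidence balls. We borrow their device of an undetectable alternative in a random direction. We also borrow the two-copy argument for random projections of Diaconis \& Freedman (1984).

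\head{2. THE MATA INTERVAL FOR ARBITRARY TARGET-FREE WEIGHTS}
Choose an orthogonal matrix $[\bs\Gamma_0\ \bs\Gamma_1\ \bs\Gamma_2]$ such that $\bs\Gamma_0$ spans the first $q$ columns of $\bX$ and $[\bs\Gamma_0\ \bs\Gamma_1]$ spans all of them. Then
\[
\bZ_0=\bs\Gamma_0^\top\by\sim N(\bmu_0,\sigma^2\bs I_q),\quad
\bZ=\bs\Gamma_1^\top\by\sim N(\bmu,\sigma^2\bs I_k),\quad
\bR=\bs\Gamma_2^\top\by\sim N(\bs0,\sigma^2\bs I_m)
\]
are independent. The map $\bbeta\mapsto(\bmu_0,\bmu)$ is a linear bijection, and $\bmu=\bs0$ exactly when all optional coefficients are zero. Let $S^2=\|\bR\|^2/m$.

Scale the target so that its least squares estimator $\hth$ has variance $\sigma^2$. Then
\[
\theta=\bar\rho\,\bu_0^\top\bmu_0+\rho\,\bu^\top\bmu,\qquad
\hth=\bar\rho\,\bu_0^\top\bZ_0+\rho\,\bu^\top\bZ,
\]
where $\bu_0$ and $\bu$ are unit vectors, $0\le\rho\le1$ and $\bar\rho=(1-\rho^2)^{1/2}$. If $q=0$ then $\rho=1$. The number $\rho$ is the multiple correlation between $\hth$ and $(\widehat\beta_{q+1},\dots,\widehat\beta_p)$, so it is at least the quantity $|\rho|_{\max}$ of Kabaila (2017). We fix $\rho$ and $\bu_0$ and index the targets by their {\sl direction} $\bu$. Proportions of targets are measured by the uniform distribution $\nu$ on the unit sphere in $\mathbb R^k$.

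For example, suppose that only the intercept is in every model and that $\theta$ is proportional to the mean response at a point, as in Section 5 of Kabaila (2017). Then $\rho^2=d^2/(1+d^2)$, where $d$ is the Mahalanobis distance of this point from the centroid of the data. Varying $\bu$ moves the point over the ellipsoid on which $d$ is constant.

For $K\subset\{q+1,\dots,p\}$, let ${\cal M}_K$ be the model that omits the variables in $K$. It has the form $\bP_K\bmu=\bs0$, where $\bP_K$ is an orthogonal projection of rank $|K|$. Let $U_K=\|\bP_K\bZ\|^2$. Under ${\cal M}_K$, the estimator of $\theta$, its variance divided by $\sigma^2$ and the estimator of $\sigma^2$ are
\[
\hth_K=\hth-\rho\,\bu^\top\bP_K\bZ,\qquad v(K)=1-\rho^2\|\bP_K\bu\|^2,\qquad
S_K^2=\frac{mS^2+U_K}{m+|K|}.
\]
Let $w(K)\ge0$ be measurable functions of $\by$ with sum 1. Zero weights are allowed, so smaller families of models and model selection are both included. The endpoints of the MATA interval with nominal coverage $1-\alpha$ are the values of $x$ at which
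\begin{equation}\label{h}
h(x)=\sum_K w(K)\,G_{m+|K|}\left(\frac{\hth_K-x}{S_K\,v(K)^{1/2}}\right)
\end{equation}
equals $1-\alpha/2$ and $\alpha/2$. Here $G_j$ is the $t_j$ cdf.

More generally, let $\Pi_{\by}$ be any probability distribution on $\mathbb R^p$ that depends measurably on $\by$. Let $\widetilde\bbeta$ be a draw from it and $\tth=\bs a^\top\widetilde\bbeta$. The equal-tailed interval is
\[
I_\alpha=\big\{x:\ \Pi_{\by}(\tth\le x)\ge\alpha/2,\ \ \Pi_{\by}(\tth\ge x)\ge\alpha/2\big\}.
\]
We call $\Pi$ {\sl target-free} if it satisfies the following conditions.
\begin{enumerate}
\item[\bf T1] $\Pi_{\by}$ does not depend on $\bu$.
\item[\bf T2] If the last $k$ components of $\bs b$ are zero then $\Pi_{\by+\bX\bs b}$ is $\Pi_{\by}$ shifted by $\bs b$.
\end{enumerate}
Condition T2 is empty when $q=0$.

The MATA interval is of this form (cf.\ Fletcher {\it et al.}, 2019). Draw $K$ with probability $w(K)$, and then draw $\widetilde\bbeta$ from the multivariate $t_{m+|K|}$ distribution centered on the least squares estimator $\widehat\bbeta_K$, with scale matrix $S_K^2\,\mathrm{cov}(\widehat\bbeta_K)/\sigma^2$. This gives $\Pi_{\by}(\tth\ge x)=h(x)$, and it also defines the interval when some $v(K)=0$. We call the weights {\sl target-free} if they are functions of $(\bZ,\bR)$ that do not depend on $\bu$. Conditions T1 and T2 then hold.

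Write $|I_\alpha|$ for the length of $I_\alpha$ and let $t(m,\alpha)=G_m^{-1}(1-\alpha/2)$. The minimum coverage probability (or {\sl confidence coefficient}), the scaled expected length and its maximum are
\begin{gather*}
\CC_\alpha(\bu)=\inf_{\bbeta,\sigma}P_{\bbeta,\sigma}(\theta\in I_\alpha),\qquad
\SEL_\alpha(\bu;\bbeta,\sigma)=\frac{E_{\bbeta,\sigma}|I_\alpha|}{2\,t(m,\alpha)\,E_\sigma S},\\
L_\alpha(\bu)=\sup_{\bbeta,\sigma}\SEL_\alpha(\bu;\bbeta,\sigma).
\end{gather*}
Let $\Phi$ and $\phi$ be the $N(0,1)$ cdf and pdf, and let $z=\Phi^{-1}(1-\alpha/2)$.

From now on we consider a sequence of problems, indexed by $n$, in which $k\to\infty$ and $m\to\infty$. The design, $q$, $\rho$, $\bu_0$ and $\Pi$ may depend on $n$ in any way, unless otherwise stated. All four theorems are proved in the appendix.

\head{3. THE MAIN RESULT}
{\bf Theorem 1.} {\sl Suppose that $k,m\to\infty$ and that $\Pi$ is target-free. Let $A_n$ be measurable sets of directions such that, for each fixed $\alpha\in(0,1)$,
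\begin{equation}\label{hyp}
\liminf_{n\to\infty}\,\inf_{\bu\in A_n}\CC_\alpha(\bu)\ge1-\alpha
\qquad\text{and}\qquad
\sup_{\bu\in A_n}L_\alpha(\bu)=o(\Lambda).
\end{equation}
Let $(\bbeta^*,\sigma^*)$ be any sequence of parameter values, not depending on $\bu$. Then, for every $\alpha\in(0,1)$ and $\delta>0$,
\[
\nu\big\{\bu\in A_n:\ \SEL_\alpha(\bu;\bbeta^*,\sigma^*)\le1-\delta\big\}\to0.
\]}

Thus the three properties listed in the introduction can hold together, at all nominal coverages, for only a vanishing proportion of targets. Besides the MATA interval, the theorem covers the following.
\begin{enumerate}
\item[(i)] The Wald interval with the model averaged variance of Burnham \& Anderson (2004), for target-free weights. Here $\Pi_{\by}$ is normal.
\item[(ii)] Bayesian model averaging, and any other proper posterior distribution, when the first $q$ coefficients have a flat prior. With $q=0$ the prior is unrestricted.
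\item[(iii)] Percentile bootstrap intervals for any estimator of $\bbeta$, provided that T2 holds.
\end{enumerate}

The idea of the proof is as follows. Take $\bbeta^*=\bs0$ and $\sigma^*=1$. To shorten the interval for a typical target, $\Pi_{\by}$ must move some of its mass a fixed fraction of the way along the vector $\bZ$. The data cannot reliably distinguish $\bmu=\bs0$ from $\bmu=\Lambda\bu$ when $\bu$ is unknown, so $\Pi_{\by}$ does the same in the second case. There it displaces $\tth$ by a multiple of $\Lambda$ standard errors. An interval that reaches this mass must either miss $\theta$ or have length of order $\Lambda$.

\head{4. UPPER BOUNDS ON THE MINIMUM COVERAGE PROBABILITY FOR ARBITRARY TARGET-FREE WEIGHTS}
Theorem 1 uses all nominal coverages. For the MATA interval we can work with a single one, and the weights may depend on it. Define
\[
b(w)=\max\left\{0,\ 1-\frac{\alpha}{2(1-w)}\right\}\quad(0\le w<1),\qquad b(1)=0,
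\]
and
\[
\kappa_\alpha=\frac{z\,\Phi(z_2)}{z_2},\qquad\text{where}\quad z_2=\Phi^{-1}\left(1-\frac{\alpha}{2-\alpha}\right).
\]
Let $W_D=\sum_{|K|\ge D}w(K)$ be the total weight on models that omit at least $D$ variables. Let $P_0$ and $E_0$ refer to $\bbeta=\bs0$ and a given $\sigma^*$.

\medskip

\noindent{\bf Theorem 2.} {\sl Consider the MATA interval with target-free weights and fixed $\alpha\in(0,1/2]$. Suppose that $k\to\infty$, that $k/m$ is bounded and that $\liminf\rho>0$. Let $\delta>0$.
\begin{enumerate}
\item[(a)] If $D/k^{11/12}\to\infty$ then
\[
\nu\big\{\bu:\ \CC_\alpha(\bu)>E_0\,b(W_D)+\delta\big\}\to0.
\]
\item[(b)] If $A_n$ are measurable sets with $\sup_{\bu\in A_n}L_\alpha(\bu)=o(k^{1/4})$ then
\[
\nu\big\{\bu\in A_n:\ \CC_\alpha(\bu)>\kappa_\alpha\,\SEL_\alpha(\bu;\bs0,\sigma^*)+\delta\big\}\to0.
\]
\end{enumerate}}

Both bounds depend only on the behavior of the procedure under the smallest model, so no minimization over the parameter space is needed.

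Part (a) makes no assumption about length. If $W_D$ converges in $P_0$-probability to a number greater than $1/2$ then the interval undercovers for most targets. If this number is at least $1-\alpha/2$ then the confidence coefficient tends to 0 for most targets. The latter conclusion applies to the naive interval after any target-free selection rule that, with $P_0$-probability tending to 1, omits a fixed positive fraction of the optional variables.

For $\alpha=0.05$ we have $z_2=1.9491$ and $\kappa_\alpha=0.9798$. In the setting of part (b), a confidence coefficient of 0.95 therefore requires a limiting scaled expected length of at least 0.969 under the smallest model. A saving of 10\% there limits the confidence coefficient to 0.882.

\head{5. SHARPNESS OF THESE RESULTS}
Let $K_1=\{q+1,\dots,p\}$, and let $F=\|\bZ\|^2/(kS^2)$ be the usual statistic for testing ${\cal M}_{K_1}$. For $1/2\le\pi<1$ and $c\ge1$, define the target-free weights
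\begin{equation}\label{wts}
w(K_1)=\pi\,\mathbf 1(F\le f),\quad w(\varnothing)=1-w(K_1),\quad
\text{where } f=1+c\left(\frac2k+\frac2m\right)^{1/2}.
\end{equation}
By rotational symmetry, $\CC_\alpha$, $L_\alpha$ and the scaled expected length at $\bmu=\bs0$ do not depend on $\bu$ for these weights.

\medskip

\noindent{\bf Theorem 3.} {\sl Suppose that $k,m\to\infty$, that $\rho<1$ and that $\rho\to\rho_\infty\in(0,1]$. Use the weights \eqref{wts} with $\pi=1/2$ and $c$ fixed. Then, for every $\alpha\in(0,1)$,
\begin{enumerate}
\item[(a)] $\liminf\CC_\alpha(\bu)\ge1-\alpha$;
\item[(b)] $L_\alpha(\bu)=O(\Lambda)$;
\item[(c)] $\SEL_\alpha(\bu;\bs0,\sigma)\to1-\Phi(c)\big(1-\ell_\alpha(\rho_\infty)\big)$, where $\ell_\alpha(\rho_\infty)<1$ is given by \eqref{ell} in the appendix.
\end{enumerate}
In particular, $\ell_\alpha(1)=\big((1-\alpha)z_1+\phi(z_1)\big)/z$, where $z_1=\Phi^{-1}(1-\alpha)$.}

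\medskip

The number $\ell_\alpha(1)$ is the scaled expected length of the optimal interval of Pratt (1961) for a normal mean. It equals 0.850 for $\alpha=0.05$. Hence $o$ cannot be replaced by $O$ in either Theorem 1 or Theorem 2(b).

The next result shows that the function $b$ in Theorem 2(a) is exact on $[1/2,1)$, and that the exponent $11/12$ cannot be lowered.

\medskip

\noindent{\bf Theorem 4.} {\sl Suppose that $\alpha$, $k$, $m$ and $\rho$ are as in Theorem 2 and that $\rho<1$.
\begin{enumerate}
\item[(a)] Use the weights \eqref{wts} with $\pi$ fixed, $c\to\infty$ and $c=o(k^{1/2})$. Then $W_D\to\pi$ in $P_0$-probability for $1\le D\le k$, and $\CC_\alpha(\bu)\to b(\pi)$.
\item[(b)] Suppose that the last $k$ columns of $\bX$ are orthogonal after adjustment for the first $q$, and that $D=o(k^{11/12})$. There are target-free weights such that $P_0(W_D=1)\to1$ and $\CC_\alpha(\bu)\to1-\alpha$, uniformly in $\bu$.
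\end{enumerate}}

Finally, the obstruction disappears if the interval may be designed for its target. The following is a simple case of the construction of Hoff \& Yu (2019). Fix $\rho\in(0,1)$ and let $Y=\hth-\bu^\top\bZ/\rho$, which is independent of $(\hth,S)$. Choose $0<t_-<t_+$ with $G_m(-t_-)+G_m(-t_+)=\alpha$, and consider
\[
\Big[\min\big\{\hth-t_-S,\ \max(Y,\hth-t_+S)\big\},\ \ \max\big\{\hth+t_-S,\ \min(Y,\hth+t_+S)\big\}\Big].
\]
This interval covers $\theta$ when $(\hth-\theta)/S$ lies in $[-t_-,t_+]$ if $Y<\theta$, and in $[-t_+,t_-]$ if $Y>\theta$. Its coverage probability is therefore exactly $1-\alpha$. Its scaled expected length is at most $t_+/t(m,\alpha)$. At $\bmu=\bs0$ and for $m\to\infty$, to first order in $t_+-t_-$, each endpoint of the usual interval moves inwards with probability $\Phi(\rho z)>1/2$, and outwards by the same amount otherwise. A small fixed $t_+-t_-$ thus gives a fixed saving at a bounded cost.

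\head{6. CONCLUSION}
When the numbers of optional variables and of residual degrees of freedom are both large, a search among target-free weights cannot deliver what model averaging promises for confidence intervals. For most targets, intervals that are valid at every nominal coverage can be shorter at a given parameter value only if, at some nominal coverage, they are longer elsewhere by a factor of order $\Lambda$. A saving at bounded cost requires a procedure that uses the identity of the target.

These results are asymptotic, and $\Lambda$ grows slowly. For a moderate number of variables they complement the finite sample bound of Kabaila (2017) and do not replace it. They do not cover bounded $m$, and they allow a vanishing proportion of exceptional targets.

\bigskip
\noindent{\bf BIBLIOGRAPHY}
\medskip

\rf Baraud, Y. (2004). Confidence balls in Gaussian regression. {\it Annals of Statistics}, 32, 528--551.

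\rf Buckland, S.T., Burnham, K.P. \& Augustin, N.H. (1997). Model selection: an integral part of inference. {\it Biometrics}, 53, 603--618.

\rf Burnham, K.P. \& Anderson, D.R. (2004). Multimodel inference: understanding AIC and BIC in model selection. {\it Sociological Methods \& Research}, 33, 261--304.

\rf Claeskens, G. \& Hjort, N.L. (2003). The focused information criterion. {\it Journal of the American Statistical Association}, 98, 900--916.

\rf Diaconis, P. \& Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Annals of Statistics}, 12, 793--815.

\rf Fletcher, D., Dillingham, P.W. \& Zeng, J. (2019). Model-averaged confidence distributions. {\it Environmental and Ecological Statistics}, 26, 367--384.

\rf Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21, 364--379.

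\rf Hansen, B.E. (2007). Least squares model averaging. {\it Econometrica}, 75, 1175--1189.

\rf Hjort, N.L. \& Claeskens, G. (2003). Frequentist model average estimators. {\it Journal of the American Statistical Association}, 98, 879--899.

\rf Hoff, P. \& Yu, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. {\it Electronic Journal of Statistics}, 13, 94--119.

\rf Ingster, Yu.I. \& Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\rf Kabaila, P. (2017). Upper bounds on the minimum coverage probability of model averaged tail area confidence intervals in regression. arXiv:1702.05189.

\rf Kabaila, P. \& Giri, K. (2009). Confidence intervals in regression utilizing prior information. {\it Journal of Statistical Planning and Inference}, 139, 3419--3429.

\rf Kabaila, P. \& Leeb, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. {\it Journal of the American Statistical Association}, 101, 619--629.

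\rf Kabaila, P., Welsh, A.H. \& Abeysekera, W. (2016). Model-averaged confidence intervals. {\it Scandinavian Journal of Statistics}, 43, 35--48.

\rf Kabaila, P., Welsh, A.H. \& Mainzer, R. (2016). The performance of model averaged tail area confidence intervals. {\it Communications in Statistics - Theory and Methods}, DOI: 10.1080/03610926.2016.1242741. See also arXiv:1512.02764.

\rf Kabaila, P., Welsh, A.H. \& Wijethunga, C. (2019). Finite sample properties of the Buckland-Burnham-Augustin confidence interval centered on a model averaged estimator. arXiv:1906.07933.

\rf Leeb, H. \& Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. {\it Journal of the Royal Statistical Society, Series B}, 79, 801--813.

\rf Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Annals of Statistics}, 17, 1001--1008.

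\rf P\"otscher, B.M. (2009). Confidence sets based on sparse estimators are necessarily large. {\it Sankhy\=a, Series A}, 71, 1--18.

\rf Pratt, J.W. (1961). Length of confidence intervals. {\it Journal of the American Statistical Association}, 56, 549--567.

\rf Ritov, Y., Bickel, P.J., Gamst, A.C. \& Kleijn, B.J.K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? {\it Statistical Science}, 29, 619--639.

\rf Turek, D. \& Fletcher, D. (2012). Model-averaged Wald confidence intervals. {\it Computational Statistics and Data Analysis}, 56, 2809--2815.

\rf van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.

\head{APPENDIX}
Throughout, $T=(\hth-\theta)/\sigma\sim N(0,1)$. We use two standard results.

\smallskip
\noindent{\sl Le Cam's first lemma} (van der Vaart, 1998, Example 6.5). If $\log(dQ_n/dP_n)$ converges in distribution under $P_n$ to $N(-s^2/2,s^2)$ then $P_n$ and $Q_n$ are mutually contiguous. That is, the same sequences of events have probability tending to 0 under both.

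\smallskip
\noindent{\sl Gebelein's (1941) inequality}, in its vector form. If the pairs $(g_i,Z_i)$ are independent and bivariate normal with correlation $r$ then the correlation between square integrable functions of $\bg$ and of $\bZ$ is at most $|r|$ in absolute value.

\head{Proof of Theorem 1}
Replacing $\by$ by $(\by-\bX\bbeta^*)/\sigma^*$, and transforming $\Pi$ accordingly, preserves T1 and T2. So we may take $\bbeta^*=\bs0$ and $\sigma^*=1$. Suppose that the conclusion fails for some $\alpha$ and $\delta$. By passing to a subsequence and shrinking $A_n$, we may assume that
\begin{equation}\label{contra}
\nu(A_n)\ge a_0>0\quad\text{and}\quad\SEL_\alpha(\bu;\bs0,1)\le1-\delta\ \ \text{for all }\bu\in A_n.
\end{equation}
Write
\[
\tth-\hth=\Delta_0+\bu^\top\bD,
\]
where $\Delta_0=\bar\rho\,\bu_0^\top\bs\Gamma_0^\top\bX(\widetilde\bbeta-\widehat\bbeta)$ and $\bD=\rho\,\bs\Gamma_1^\top\bX(\widetilde\bbeta-\widehat\bbeta)$. By T1 and T2, the conditional distribution of $(\Delta_0,\bD)$ given $\by$ depends only on $(\bZ,\bR)$, and not on $\bu$. Probabilities below include the draw from $\Pi_{\by}$.

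\medskip
\noindent\underbar{Step 1: the draw is within $o(\Lambda)$ of $\hth$}
\medskip

\noindent For fixed $\gamma\in(0,1)$ and $\epsilon>0$,
\[
P\big(|\tth-\theta|>\epsilon\sigma\Lambda\big)\le P(\tth\notin I_\gamma)+P(\theta\notin I_\gamma)+P\big(|I_\gamma|>\epsilon\sigma\Lambda\big).
\]
By \eqref{hyp} and Markov's inequality, this is at most $2\gamma+o(1)$, uniformly in $\bu\in A_n$ and $(\bbeta,\sigma)$. Since $\gamma$ is arbitrary and $\Lambda\to\infty$, for every $\epsilon>0$,
\begin{equation}\label{tight}
\sup_{\bu\in A_n}\ \sup_{\bbeta,\sigma}\ P_{\bbeta,\sigma}\big(|\Delta_0+\bu^\top\bD|>\epsilon\sigma\Lambda\big)\to0.
\end{equation}

Now take $(\bbeta,\sigma)=(\bs0,1)$. By \eqref{tight}, Fubini's theorem and Markov's inequality, with probability tending to 1,
\[
\nu\big\{\bu:\ |\Delta_0+\bu^\top\bD|\le\epsilon\Lambda\big\}\ge a_0/2.
\]
Under $\nu$, the variable $k^{1/2}u_1$ has variance 1 and, for $k\ge3$, density at most 1. The density bound gives $\|\bD\|\le4\epsilon\Lambda k^{1/2}/a_0$ on this event. By Chebyshev's inequality, the displayed set contains a $\bu$ with $|\bu^\top\bD|\le2\|\bD\|/(a_0k)^{1/2}$, and this bounds $|\Delta_0|$. Hence, at $(\bbeta,\sigma)=(\bs0,1)$,
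\begin{equation}\label{norms}
\Delta_0=o_p(\Lambda)\quad\text{and}\quad\|\bD\|=o_p(\Lambda k^{1/2})=o_p(k).
\end{equation}

\medskip
\noindent\underbar{Step 2: there is no movement along $\bZ$}
\medskip

\noindent Let $\bg\sim N(\bs0,\bs I_k)$ and $\bu=\bg/\|\bg\|$. Under $\mathbb P$, the data have parameter $(\bs0,1)$ and are independent of $\bg$. Under $\mathbb Q$, given $\bg$, the data have $\bmu_0=\bs0$ and $\bmu=\sigma\tau\bg$, where
\[
\tau=\Lambda/k^{1/2}=\min(k,m)^{-1/4},\qquad
\sigma^2=\begin{cases}1&\text{if }k\le m,\\ 1/(1+\tau^2)&\text{if }k>m.\end{cases}
\]
The distributions of $(\bZ,\bR)$ under $\mathbb P$ and $\mathbb Q$ differ only in that a block of $j=\min(k,m)$ independent $N(0,1)$ coordinates has its variance multiplied by $(1+j^{-1/2})^{\pm1}$. The log likelihood ratio converges in distribution to $N(-1/4,1/2)$. So these distributions are mutually contiguous, and so are the distributions of $(\bZ,\bR,\Delta_0,\bD)$. In particular, \eqref{norms} holds under $\mathbb Q$.

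Under $\mathbb Q$, given $(\bZ,\bR,\Delta_0,\bD)$,
\[
\bg\sim N\left(\frac{\tau\bZ}{\sigma(1+\tau^2)},\ \frac{\bs I_k}{1+\tau^2}\right).
\]
Since $\|\bg\|^2/k\to1$ in probability and $\tau\to0$, it follows from \eqref{norms} that
\[
\Delta_0+\bu^\top\bD=\big(1+o_p(1)\big)\,\Lambda\,\frac{\bZ^\top\bD}{k}+o_p(\Lambda).
\]
Applying \eqref{tight} conditionally on $\bg$ gives
\[
\mathbb Q\big(\bu\in A_n,\ |\bZ^\top\bD|>\epsilon k\big)\to0\quad\text{for every }\epsilon>0.
\]
The conditional probability of $\{|\bZ^\top\bD|>\epsilon k\}$ given $(\bg,\bZ)$ is a function of $\bZ$ alone. By Gebelein's inequality, the last probability differs from $\nu(A_n)\,\mathbb Q(|\bZ^\top\bD|>\epsilon k)$ by at most $\tau$. Hence $\mathbb Q(|\bZ^\top\bD|>\epsilon k)\to0$ and, by contiguity,
\begin{equation}\label{radial}
\bZ^\top\bD=o_p(k)\quad\text{under }\mathbb P.
\end{equation}

\medskip
\noindent\underbar{Step 3: the position of the interval relative to $\hth$ is nearly independent of $T$}
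\medskip

\noindent From now on we work under $\mathbb P$. Fix $\eta>0$ with $\alpha+2\eta<1$, and write $\langle x\rangle=\min\{1,\max(0,x)\}$. Let $H_{\bu}$ be the conditional distribution of $\Delta_0+\bu^\top\bD$ given $(\bZ,\bR)$, for fixed $\bu$. Define
\[
F^\pm_{\bu}(x)=\int\Big\langle1\pm\frac{x-s}{\eta}\Big\rangle\,dH_{\bu}(s),\qquad
\psi_{\bu}(x)=\Big\langle\frac{\min\{F_{\bu}^+(x),F_{\bu}^-(x)\}-\alpha/2}{\eta}\Big\rangle.
\]
We have $H_{\bu}(-\infty,x]\le F^+_{\bu}(x)\le H_{\bu}(-\infty,x+\eta]$, and similarly for $F_{\bu}^-$. Thus $\psi_{\bu}$ has the following properties.
\begin{enumerate}
\item[(i)] $\psi_{\bu}(x)=1$ if $\hth+x\in I_{\alpha+2\eta}$.
\item[(ii)] $\psi_{\bu}(x)=0$ if $\hth+x$ is at distance more than $\eta$ from $I_\alpha$.
\item[(iii)] $\psi_{\bu}$ is $\eta^{-2}$-Lipschitz and, for any two directions $\bu$ and $\bu^*$,
\[
\sup_x|\psi_{\bu^*}(x)-\psi_{\bu}(x)|\le\eta^{-2}E\big[\min\{1,|(\bu^*-\bu)^\top\bD|\}\ \big|\ \bZ,\bR\big].
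\]
\end{enumerate}
Here $T=\bar\rho N+\rho\,\bu^\top\bZ$, where $N=\bu_0^\top\bZ_0$. Define
\[
\Psi(\bu)=\psi_{\bu}(-T)-\int\psi_{\bu}(x)\phi(x)\,dx,
\]
so that $|\Psi(\bu)|\le1$. We claim that
\begin{equation}\label{indep}
\int\big(E\,\Psi(\bu)\big)^2\,d\nu(\bu)\to0.
\end{equation}

Let primes denote an independent copy of the data and the draw. The left-hand side of \eqref{indep} equals $E[\Psi(\bu)\Psi'(\bu)]$, with $\bu=\bg/\|\bg\|$. Let $G\sim N(0,1)$ be independent of everything else. Form $\bg^*$ by replacing the coordinate of $\bg$ along $\bZ/\|\bZ\|$ by $G$, and let $\bu^*=\bg^*/\|\bg^*\|$. Given both copies, $\bg^*\sim N(\bs0,\bs I_k)$. So the left-hand side of \eqref{indep} also equals $E[\Psi(\bu^*)\Psi'(\bu^*)]$.

Since $\|\bg^*\|^2-\|\bg\|^2=O_p(1)$, any random vector $\bs V$ that is independent of $(\bg,G)$ satisfies
\begin{align*}
(\bu^*-\bu)^\top\bs V
&=\Big(G-\frac{\bg^\top\bZ}{\|\bZ\|}\Big)\frac{\bZ^\top\bs V}{\|\bZ\|\,\|\bg^*\|}
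+\Big(\frac1{\|\bg^*\|}-\frac1{\|\bg\|}\Big)\bg^\top\bs V\\
&=O_p\big(k^{-1}|\bZ^\top\bs V|+k^{-3/2}\|\bs V\|\big).
\end{align*}
This is $o_p(1)$ for $\bs V=\bD$, by \eqref{norms} and \eqref{radial}. It is also $o_p(1)$ for $\bs V=\bD'$ and $\bs V=\bZ'$, since these are independent of $\bZ$ and have norm $o_p(k)$. In addition, $\bu^{*\top}\bZ=G\|\bZ\|/\|\bg^*\|=G+o_p(1)$. By (iii), $\Psi'(\bu^*)=\Psi'(\bu)+o_p(1)$ and
\[
\Psi(\bu^*)=\psi_{\bu}(-\bar\rho N-\rho G)-\int\psi_{\bu}(x)\phi(x)\,dx+o_p(1).
\]
Now $\bar\rho N+\rho G$ is $N(0,1)$ and is independent of $(\psi_{\bu},\Psi'(\bu))$. So the leading term has conditional mean zero given $(\psi_{\bu},\Psi'(\bu))$. Bounded convergence proves \eqref{indep}.

\medskip
\noindent\underbar{Step 4: the contradiction}
\medskip

\noindent By \eqref{contra} and \eqref{indep}, there are directions $\bu_n\in A_n$ with $E\,\Psi(\bu_n)\to0$. For these directions, \eqref{hyp}, (i), (ii), Jensen's inequality and \eqref{contra} give
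\begin{align*}
1-\alpha-2\eta&\le E\,\psi_{\bu_n}(-T)+o(1)=E\int\psi_{\bu_n}(x)\phi(x)\,dx+o(1)\\
&\le E\big[2\Phi(|I_\alpha|/2+\eta)-1\big]+o(1)\le2\Phi\big((1-\delta)z+\eta\big)-1+o(1).
\end{align*}
This is false for small $\eta$ and large $n$, because $2\Phi(z)-1=1-\alpha$.

\head{Two lemmas for the proof of Theorem 2}
Take $\sigma^*=1$, as we may by rescaling $\by$. For $s\in\mathbb R$, let $\mathbb Q_s$ be the distribution under which $\bu\sim\nu$ and, given $\bu$, the data have $\bmu_0=\bs0$, $\bmu=s\bu$ and $\sigma=1$. The first lemma is the usual second moment bound.

\medskip
\noindent{\bf Lemma 1.} {\sl For every measurable set $A$ and measurable function $\chi$ with $|\chi|\le1$,
\[
\big|E_{\mathbb Q_s}[\mathbf 1(\bu\in A)\,\chi(\bZ,\bR)]-\nu(A)\,E_0\chi(\bZ,\bR)\big|\le\big(e^{2s^4/k}-1\big)^{1/4}.
\]}

\noindent{\sl Proof.} The difference is $E_0\big[\chi\int_A(e^{s\bu^\top\bZ-s^2/2}-1)\,d\nu(\bu)\big]$. By the Cauchy--Schwarz inequality, its square is at most
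\[
\int_A\int_A\big(e^{s^2\bu^\top\bs v}-1\big)\,d\nu(\bu)\,d\nu(\bs v)\le\Big(\int\big(e^{s^2u_1}-1\big)^2\,d\nu(\bu)\Big)^{1/2}.
\]
Expand the square and use $1\le\int e^{\lambda u_1}d\nu\le e^{\lambda^2/(2k)}$. \hfill$\square$

\medskip
\noindent{\bf Lemma 2.} {\sl For every design and $D\ge1$, with $P_0$-probability at least $1-2e^{-D}$, we have $U_K>e^{-5}|K|^3/k^2$ for all $K$ with $|K|\ge D$.}

\medskip
\noindent{\sl Proof.} There are at most $(ek/j)^j$ sets $K$ of size $j$, and for each of them $U_K\sim\chi^2_j$. Chernoff's bound gives $P(\chi_j^2\le xj)\le(ex)^{j/2}$ for $0<x<1$. For $x=e^{-5}(j/k)^2$, the product of these bounds is $e^{-j}$. Now sum over $j\ge D$. \hfill$\square$

\head{Proof of Theorem 2}
Suppose that (a) or (b) fails. Along a subsequence, the set $B_n$ displayed in that part has $\nu(B_n)\ge a_0>0$. Let $\mathbb Q_s^B$ be $\mathbb Q_s$ conditioned on $\bu\in B_n$. Convergence in probability under $\mathbb Q_s$ implies the same under $\mathbb Q_s^B$.

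We will choose positive sequences $\epsilon$ and $r$ such that
\begin{equation}\label{er}
\epsilon\to0,\qquad r\epsilon\to\infty,\qquad r=o(k^{1/4}).
\end{equation}
Call $K$ {\sl far} if $U_K\ge\epsilon k$ and {\sl near} otherwise. Let $W$ be the total weight of the far models, which is a function of $(\bZ,\bR)$. Along a further subsequence, $W$ converges in distribution under $P_0$ to some $W_\infty\in[0,1]$. By Lemma 1, for real $\lambda$ and $\lambda'$,
\[
E_{\mathbb Q_r^B}\,e^{\lambda'W+\lambda T}=e^{\lambda^2/2}\,E_{\mathbb Q^B_{r+\lambda\rho}}\,e^{\lambda'W}\to e^{\lambda^2/2}\,E\,e^{\lambda'W_\infty}.
\]
Hence, under $\mathbb Q_r^B$,
\begin{equation}\label{joint}
(W,T)\ \buildrel d\over\longrightarrow\ (W_\infty,T_\infty),\quad\text{with }T_\infty\sim N(0,1)\text{ independent of }W_\infty.
\end{equation}

Next we locate a draw under $\mathbb Q_s$, for $s=0$ and $s=r$. Draw $K$ from the weights and then $\xi\sim t_{m+|K|}$, so that
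\[
\tth-\hth=-\rho\,\bu^\top\bP_K\bZ+S_K\,v(K)^{1/2}\,\xi.
\]
We have $\bu^\top\bZ=s+O_p(1)$ and $\|\bZ\|^2/k\to1$ in probability. The joint density of $(\bu,\bZ)$ depends on $\bu$ only through $\bu^\top\bZ$. So, given $(\bZ,\bR,K,\bu^\top\bZ)$, the component of $\bu$ orthogonal to $\bZ$ is spherically distributed in $k-1$ dimensions, with norm at most 1. With $\omega=U_K/k=O_p(1)$, this gives
\[
\bu^\top\bP_K\bZ=s\omega\big(1+o_p(1)\big)+O_p(\omega^{1/2}),\qquad
\|\bP_K\bu\|^2=O_p(|K|/k)+o_p(1).
\]
Also, $S_K=O_p(1)$ because $k/m$ is bounded. There are two cases.

If $K$ is far and $s=r$ then $\tth-\hth\le-\rho r\epsilon/2$, except on an event of vanishing probability.

If $K$ is near then, by Lemmas 1 and 2, $|K|\le\max(k^{1/2},e^{5/3}\epsilon^{1/3}k)=o(k)$, except on an event of vanishing probability. In this case $S_K$ and $v(K)$ are both $1+o_p(1)$. So $\tth-\hth\le\xi+o_p(1)$ for $s=r$, and $\tth-\hth=\xi+o_p(1)$ for $s=0$.

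Let $H$ be the conditional distribution of $\tth-\hth$ given $(\by,\bu)$. An event of vanishing probability has conditional probability $o_p(1)$, and $G_j\to\Phi$ uniformly. We conclude that
\begin{alignat}{2}
H[-T,\infty)&\le(1-W)\Phi(T)+o_p(1)&\quad&\text{under }\mathbb Q_r^B,\label{H1}\\
H(-\infty,-\rho r\epsilon/2]&\ge W-o_p(1)&&\text{under }\mathbb Q_r^B,\label{H2}\\
\min\{H[x,\infty),H(-\infty,-x]\}&\ge(1-W)\Phi(-x)-o_p(1)&&\text{under }\mathbb Q_0^B,\label{H3}
\end{alignat}
where \eqref{H3} is uniform in $x$. Note that $\mathbb Q_r^B(\theta\in I_\alpha)$ is at least the average of $\CC_\alpha(\bu)$ over $B_n$.

\medskip
\noindent\underbar{Proof of part (a)}
\medskip

\noindent Take $\epsilon=\min\{e^{-5}(D/k)^3,k^{-1/8}\}$ and $r=(k^{1/4}/\epsilon)^{1/2}$. Then $\epsilon k^{1/4}\to\infty$, and \eqref{er} holds. The event $\theta\in I_\alpha$ implies $H[-T,\infty)\ge\alpha/2$. By \eqref{joint} and \eqref{H1},
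\[
\limsup\mathbb Q_r^B(\theta\in I_\alpha)\le P\big((1-W_\infty)\Phi(T_\infty)\ge\alpha/2\big)=E\,b(W_\infty)=\lim E_0\,b(W).
\]
By Lemma 2, $P_0(W\ge W_D)\to1$. Since $b$ is nonincreasing, the average of $\CC_\alpha$ over $B_n$ is at most $E_0\,b(W_D)+o(1)$. This contradicts the definition of $B_n$.

\medskip
\noindent\underbar{Proof of part (b)}
\medskip

\noindent Let $L=\max\{1,\sup_{A_n}L_\alpha\}$, $\epsilon=(L/k^{1/4})^{1/3}$ and $r=\epsilon k^{1/4}$. Then $r\epsilon=L/\epsilon$. So \eqref{er} holds, and $|I_\alpha|=o_p(r\epsilon)$ under $\mathbb Q_r^B$.

Fix $\eta>0$. By \eqref{H2}, when $W>\alpha/2+\eta$ the lower endpoint of $I_\alpha$ is at most $\hth-\rho r\epsilon/2$, except on an event of vanishing probability. An interval of length $o_p(r\epsilon)$ cannot then reach $\theta$. Thus $\mathbb Q_r^B(\theta\in I_\alpha,\ W>\alpha/2+\eta)\to0$.

For $0\le w\le1/3$, let $x(w)=\Phi^{-1}(b(w))$. This function is positive, continuous and decreasing, and $x(\alpha/2)=z_2$. Using \eqref{joint} and \eqref{H1}, and letting $\eta\to0$, we obtain
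\[
\limsup\mathbb Q_r^B(\theta\in I_\alpha)\le E\big[\Phi(x(W_\infty));\,W_\infty\le\alpha/2\big]
\le\frac{\Phi(z_2)}{z_2}\,E\big[x(W_\infty);\,W_\infty\le\alpha/2\big],
\]
because $\Phi(x)/x$ is decreasing for $x>0$.

Under $\mathbb Q_0^B$, \eqref{H3} gives $|I_\alpha|\ge2x(W)-o_p(1)$ on the event $W<1/3$. Since $\alpha/2<1/3$, the lower limit of the average of $\SEL_\alpha(\bu;\bs0,1)$ over $B_n$ is at least $E[x(W_\infty);\,W_\infty\le\alpha/2]/z$. So the average of $\CC_\alpha-\kappa_\alpha\SEL_\alpha$ over $B_n$ has upper limit at most 0. This contradicts the definition of $B_n$.

\head{Proof of Theorem 3}
{\bf Lemma 3.} {\sl Let $1/2\le\pi<1$, $0<\bar\rho\le1$ and $V\in\mathbb R$, and define $h_0(x)=(1-\pi)\Phi(x)+\pi\Phi(\bar\rho x+V)$. Then, for $T\sim N(0,1)$ and $0<\alpha<1$,
\[
P\big(h_0(T)\notin[\alpha/2,1-\alpha/2]\big)\le\frac{\alpha}{2(1-\pi)}.
\]}

\noindent{\sl Proof.} Let $x_1<x_2$ solve $h_0(x_1)=\alpha/2$ and $h_0(x_2)=1-\alpha/2$. Since $\pi\ge1-\pi$, both
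\[
\Phi(x_1)+\Phi(\bar\rho x_1+V)\quad\text{and}\quad\Phi(-x_2)+\Phi(-\bar\rho x_2-V)
\]
are at most $\alpha/(2(1-\pi))$. Now $(\bar\rho x_1+V)+(-\bar\rho x_2-V)\ge x_1-x_2$. So either $\bar\rho x_1+V\ge-x_2$ or $-\bar\rho x_2-V\ge x_1$. In either case $\Phi(x_1)+\Phi(-x_2)\le\alpha/(2(1-\pi))$. \hfill$\square$

\medskip

The procedure is scale equivariant, so take $\sigma=1$. Until part (b), allow any fixed $\pi\in[1/2,1)$ and any $c\ge1$ for which $f\to1$. The variable $\|\bZ\|^2-fkS^2$ has mean at least $\|\bmu\|^2-2c\Lambda^2$ and variance $2k+4\|\bmu\|^2+2f^2k^2/m$. By Chebyshev's inequality, there is a constant $C$ such that
\begin{equation}\label{power}
P(F\le f)\le C\,\frac{\Lambda^4+\|\bmu\|^2}{\|\bmu\|^4}\quad\text{whenever }\|\bmu\|^2\ge4c\Lambda^2.
\end{equation}

\medskip
\noindent\underbar{Proof of part (a)}
\medskip

\noindent Take any sequence of parameter values. By passing to subsequences, assume that $\|\bmu\|^2/k$ has a limit in $[0,\infty]$. If this limit is positive then $P(F\le f)\to0$ by \eqref{power}, and the coverage probability tends to $1-\alpha$.

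Suppose that the limit is 0. Then $S$ and $S_{K_1}$ converge to 1 in probability. Define
\[
\bZ^\circ=\bZ-\rho T\bu,\qquad V=(\hth_{K_1}-\theta)/\bar\rho-\bar\rho\,T,\qquad F^\circ=\|\bZ^\circ\|^2/(kS^2).
\]
The normal vector $(\bZ^\circ,V,\bR)$ is uncorrelated with $T$, so $(F^\circ,V)$ is independent of $T$. Also, $\|\bZ\|^2-\|\bZ^\circ\|^2=O_p(1+\|\bmu\|)=o_p(k^{1/2})$. The variable $\|\bZ\|^2$ is independent of $S$ and has density $O(k^{-1/2})$, since it is the sum of a $\chi^2_{k-1}$ variable and an independent variable. Hence the events $F\le f$ and $F^\circ\le f$ differ by an event of vanishing probability.

It follows from \eqref{h} that, up to $o_p(1)$, $h(\theta)$ equals $h_0(T)$ when $F^\circ\le f$ and $\Phi(T)$ otherwise. Condition on $(F^\circ,V)$, apply Lemma 3 with $\alpha+\eta$ in place of $\alpha$, and let $\eta\to0$. Since $b(\pi)\le1-\alpha$, we obtain
\begin{equation}\label{lower}
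\liminf\CC_\alpha(\bu)\ge b(\pi).
\end{equation}
For $\pi=1/2$, this is part (a).

\medskip
\noindent\underbar{Proof of part (b)}
\medskip

\noindent The MATA interval lies in the convex hull of the intervals for the models with positive weight. When $F\le f$, we have $S_{K_1}^2\le fS^2$. Thus
\begin{equation}\label{len}
|I_\alpha|\le2\,t(m,\alpha)f^{1/2}S+|\bu^\top\bZ|\,\mathbf 1(F\le f).
\end{equation}
So $E|I_\alpha|\le O(1)+\|\bmu\|\,P(F\le f)$. By \eqref{power}, this is $O(\Lambda)$ uniformly in $\bmu$.

\medskip
\noindent\underbar{Proof of part (c)}
\medskip

\noindent Let $\bmu=\bs0$ and write $\rho$ for $\rho_\infty$. The variable $(F-1)/(2/k+2/m)^{1/2}$ is asymptotically $N(0,1)$ and asymptotically independent of $B=\bu^\top\bZ\sim N(0,1)$. So $P(F\le f)\to\Phi(c)$. When $F>f$, we have the usual interval. When $F\le f$, the distribution of $\tth-\hth$ approaches $\frac12N(0,1)+\frac12N(-\rho B,\bar\rho^2)$, whose cdf is strictly increasing. Let $\Xi$ be its $1-\alpha/2$ quantile. By \eqref{len}, the lengths are uniformly integrable. By symmetry, the stated limit holds with $\ell_\alpha(\rho)=E(\Xi)/z$.

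For $x>z_1$, define $x^\dagger$ by $\Phi(-x)+\Phi(-x^\dagger)=\alpha$. We have $\Xi\ge z_1$, and $\Xi>x$ exactly when $x+\rho B<\bar\rho x^\dagger$. Therefore
\begin{equation}\label{ell}
\ell_\alpha(\rho)=\frac1z\left(z_1+\int_{z_1}^\infty\Phi\Big(\frac{\bar\rho x^\dagger-x}{\rho}\Big)dx\right).
\end{equation}
For $\rho=1$, this gives the stated value.

The map $x\mapsto x^\dagger$ is a decreasing involution with fixed point $z$ and derivative $-\phi(x)/\phi(x^\dagger)$. Use it to transfer the part of the integral over $(z,\infty)$ to $(z_1,z)$. With $s_1=(x^\dagger-\bar\rho x)/\rho$ and $s_2=(\bar\rho x^\dagger-x)/\rho$, we find that
\begin{align*}
z\big(\ell_\alpha(\rho)-1\big)&=\int_{z_1}^z\Big(\Phi(-s_1)\frac{\phi(x)}{\phi(x^\dagger)}-\Phi(-s_2)\Big)dx\\
&=\int_{z_1}^z\phi(s_2)\Big(\frac{\Phi(-s_1)}{\phi(s_1)}-\frac{\Phi(-s_2)}{\phi(s_2)}\Big)dx.
\end{align*}
The second equality uses $x^2+s_1^2=(x^\dagger)^2+s_2^2$. Since $\alpha<1$, we have $x+x^\dagger>0$, and so $s_1-s_2=(1-\bar\rho)(x+x^\dagger)/\rho>0$. Mills' ratio $\Phi(-s)/\phi(s)$ is strictly decreasing. Hence $\ell_\alpha(\rho)<1$.

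\head{Proof of Theorem 4}
\underbar{Proof of part (a)}

\medskip
\noindent Since $c\to\infty$, we have $P_0(W_D=\pi)=P_0(F\le f)\to1$. Since $f\to1$, \eqref{lower} applies. The matching upper bound follows from Theorem 2(a) with $D=k$, because $\CC_\alpha(\bu)$ does not depend on $\bu$.

\medskip
\noindent\underbar{Proof of part (b)}
\medskip

\noindent Choose $\bs\Gamma_1$ so that each $\bP_K$ is a coordinate projection, and index the coordinates of $\bZ$ by $q+1,\dots,p$. Let $\lambda=\max(2D/k,k^{-1/2})$, so that $\lambda^3k^{1/4}\to0$. Let $c\to\infty$ so slowly that $c=o(k^{1/2})$ and $\lambda^3c^{1/2}k^{1/4}\to0$. Give weight 1 to
\[
\widehat K=\{j:\ |Z_j|\le\lambda S\}
\]
if $F\le f$, and to the full model otherwise. Take $\sigma=1$. Under $P_0$, we have $P_0(F\le f)\to1$ and $|\widehat K|/(\lambda k)\to2\phi(0)>1/2$ in probability. Hence $P_0(W_D=1)\to1$.

Now take any sequence of directions and parameter values. If $\|\bmu\|^2\ge4c\Lambda^2$ then, by \eqref{power}, the usual interval is used with probability tending to 1. So suppose that $\|\bmu\|^2<4c\Lambda^2$, and note that $\Lambda=O(k^{1/4})$.

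The function $\phi(x-\mu)-\phi(x+\mu)$ vanishes when $x=0$ or $\mu=0$, and its mixed partial derivative is bounded by 1. Its absolute value is therefore at most $|x\mu|$. Consequently, given $S$, the sum
\[
\bu^\top\bP_{\widehat K}\bZ=\sum_ju_jZ_j\,\mathbf 1(|Z_j|\le\lambda S)
\]
has mean at most $(\lambda S)^3\|\bmu\|$ in absolute value and variance at most $(\lambda S)^2$. It is thus $o_p(1)$.

Each $j$ belongs to $\widehat K$ with conditional probability at most $\lambda S$, and $U_{\widehat K}\le k\lambda^2S^2$. So $v(\widehat K)$ and $S_{\widehat K}$ converge to 1 in probability. The endpoints of the interval therefore differ from those of the usual interval by $o_p(1)$, and its coverage probability tends to $1-\alpha$.

\end{document}
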